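# Constrained Online Convex Optimization with Arbitrary Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constrained online convex optimization when losses and constraints may depend on the learner's whole past, and ask which restrictions on its trajectory a no-regret learner can afford. The answer is given by martingales. A deterministic learner can avoid, with certainty and at $O(\sqrt T)$ regret, any closed set of trajectories that martingales in the decision set rarely enter. For convex trajectory costs the underlying bound is exact. Two sharp results follow. First, the least square variation compatible with average regret $\varepsilon$ is $\Theta(\log\frac1\varepsilon\log\log\frac1\varepsilon)$. Second, one learner that sees only the memory-less versions of the functions is near-optimal for every Lipschitz memory structure at once. Its regret and cumulative constraint violation exceed the minimax regret of a fully informed learner by a factor $O(\sqrt{\log T\log\log T})$, and this factor cannot be improved. A variant with one projection per round attains the factor $O(\log T)$.

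## 1 Introduction

In Online Convex Optimization (OCO), a learner repeatedly chooses a point $x_t$ of a convex set $\mathcal X$ and then pays a convex loss. Its regret $\mathcal R_T$ compares its total loss with that of the best fixed point (Zinkevich 2003). In OCO with memory, each loss depends also on the previous $m$ decisions (Anava, Hazan and Mannor 2015).

Abdullah et al. (2026a) add adversarial constraints with the same memory, and bound the regret and the cumulative constraint violation (CCV), denoted $\mathcal V_T$. Their first algorithm takes gradient steps on the *memory-less* functions, obtained by repeating one decision in every argument. They bound the remaining *memory deviation* through the speed of the iterates.

Two features of that work lead to our question. Its motivating examples include battery limits on cumulative depth of discharge, and a discharge swing need not fit in any fixed window. Also, its update never uses $m$ or any off-diagonal function value, so the same trajectory serves all memory structures. In both cases what matters is the shape of the whole trajectory. We therefore ask: *which shapes can be imposed on a no-regret learner, and is one shape good for every kind of memory?*

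**Contributions.** We show that the decisions can be made to obey any given martingale inequality. For an upper semicontinuous trajectory cost $\Psi$, possibly non-convex, a learner with one round of look-ahead can keep regret plus $\Psi$ below any number exceeding $\sup_M\mathbb E\Psi(M)$, where $M$ ranges over martingales in $\mathcal X$. For convex Lipschitz $\Psi$ this supremum is the minimax value (Theorem 1). We apply this principle to two problems without look-ahead.

- In `COCO-K`, a *known* constraint is placed on the trajectory. We obtain a criterion for zero violation, a characterization of the learnable convex constraints, and the tight trade-off between regret and a budget on squared swing depths (Theorem 2).
- In `COCO-H`, the memory is *hidden* and may change arbitrarily with time. One learner is optimal for every memory structure up to a factor $O(\sqrt{\log T\log\log T})$, and this factor is necessary (Theorems 3 and 4). In the model of Abdullah et al. (2026a), it gives $\mathcal R_T,\mathcal V_T=O((m+1)\sqrt{T\log T})$.

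No upper bound depends on the dimension. Proofs are in the Appendix.

## 2 Related work

**COCO with memory.** Without memory, Sinha and Vaze (2024) obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ CCV, and Vaze and Sinha (2025) bound the CCV by the movement of nested projections. With memory, Liu, Yang and Ying (2023) give $\tilde O(T^{2/3})$ bounds. Abdullah et al. (2026a) give regret $O(m^{3/2}\sqrt{T\log T})$ and CCV $O(T^{3/4}\vee m^{3/2}\sqrt{T\log T})$. Their sequel (2026b) treats dynamic benchmarks and predictions. It is tuned to $m$, and its prediction-adaptive bounds carry a factor $(m+1)^{3/2}$.

**General memory and movement.** Kumar, Dean and Kleinberg (2023) allow unbounded memory with known dynamics, and prove the rate $\Theta(m\sqrt T)$ for a known window. Qiu et al. (2026) and Jacobsen et al. (2026) allow time-varying windows that are disclosed to the learner. None of these works has adversarial constraints. Wang et al. (2021) show that average regret $\varepsilon$ requires total movement $\Theta(1/\varepsilon)$.

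**Martingales.** Rakhlin and Sridharan (2017) and Foster, Rakhlin and Sridharan (2018) equate regret bounds with martingale inequalities for the *gradients*. Here the martingale stands for the *decisions*, much as beliefs do in repeated games with incomplete information (Mertens and Zamir 1977). We use the pathwise form of martingale inequalities from robust finance (Beiglböck, Henry-Labordère and Penkner 2013; Beiglböck and Nutz 2014). Neutralizing a continuous betting strategy by a fixed point is the idea of defensive forecasting (Vovk, Takemura and Shafer 2005). The iterated logarithm in path variation is due to Taylor (1972); see also Vovk (2011) and Lewko and Lewko (2015).

**Summary.** The memory bounds above are tuned to a given structure, or lose a power of $m$. To our knowledge, neither the martingale characterization of trajectory constraints nor a learner that is near-optimal for all memory structures has appeared before.

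## 3 Preliminaries

**Notation.** We write $x_s^t=(x_s,\dots,x_t)$, $a_{s:t}=\sum_{i=s}^ta_i$, $y^+=\max\{y,0\}$ and
$$\varphi(y)=\log y\cdot\log\log y .$$
Norms are Euclidean, $\nabla$ denotes the subgradient of least norm, and $c,C,C_0$ are absolute positive constants. The *square variation* of a finite sequence is
$$S(x)=\max_{q,\ t_0<\dots<t_q}\ \sum_{i=1}^q\|x_{t_i}-x_{t_{i-1}}\|^2 ,$$
and $S_k(x)$ is the same maximum with $q\le k$. For a bounded Borel function $\Psi:\mathcal X^n\to\mathbb R$, let
$$\mu(\Psi)=\sup_M\ \mathbb E\,\Psi(M_1,\dots,M_n),$$
where $M$ ranges over $\mathcal X$-valued martingales with any initial law.

**Background.** In round $t$ the learner selects $x_t$. The loss and constraint are functions $f_t,g_t:\mathcal X^t\to\mathbb R$, with memory-less versions $\hat f_t(x)=f_t(x,\dots,x)$ and $\hat g_t(x)=g_t(x,\dots,x)$. Let $\mathcal X_t=\{x\in\mathcal X:\hat g_s(x)\le0\ \forall s\le t\}$. With the benchmark of Abdullah et al. (2026a),
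$$\mathcal R_T=\sum_{t=1}^Tf_t(x_1^t)-\min_{u\in\mathcal X_T}\sum_{t=1}^T\hat f_t(u),\qquad \mathcal V_T=\sum_{t=1}^Tg_t^+(x_1^t).$$

**Learning Model & Assumptions.** The horizon $T\ge16$ is known.

**Assumption 1.** $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter $D>0$.

**Assumption 2.** All $\hat f_t,\hat g_t$ are convex, and $\mathcal X_T\neq\emptyset$.

A *memory structure* is a sequence $N=(N_1,\dots,N_T)$ with $N_t(r)=\max_{w\in\mathcal W_t}\sum_{s\le t}w_sr_s$, for nonempty compact sets $\mathcal W_t\subset\mathbb R_+^t$.

**Assumption 3.** The functions obey a structure $N$, meaning that
$$|f_t(x_1^t)-f_t(y_1^t)|,\ \ |g_t(x_1^t)-g_t(y_1^t)|\ \le\ N_t\big(\|x_1-y_1\|,\dots,\|x_t-y_t\|\big).$$
The numbers $G_t=N_t(1,\dots,1)$ are at most a known $G>0$.

Thus $\hat f_t$ and $\hat g_t$ are $G_t$-Lipschitz. The model of Abdullah et al. (2026a) is $N_t(r)=L\|r_{t-m}^t\|$, and $G=L\sqrt T$ is valid for every $m$. Fading memory, actuation lags and time-varying windows are also covered.

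An *informed* learner knows $N$ and sees $f_t,g_t$ after round $t$. A *blind* learner does not know $N$ and sees only $\hat f_t,\hat g_t$. Our upper bounds are deterministic and hold for every sequence. Our lower bounds apply to randomized learners and use sequences fixed in advance.

## 4 Algorithm Design & Analysis

We begin with an auxiliary *look-ahead game* of $n$ rounds. In round $t$ the learner first sees a continuous convex loss $h_t$ and a nonempty closed convex set $K_t\subseteq K_{t-1}$, where $K_0=\mathcal X$. It then selects $x_t\in K_t$. Its regret is
$$\mathcal R_n^{\rm la}=\sum_{t=1}^nh_t(x_t)-\min_{u\in K_n}\sum_{t=1}^nh_t(u).$$
A blind learner can play this game one round behind, with
$$n=T+1,\qquad (h_1,K_1)=(0,\mathcal X),\qquad (h_{t+1},K_{t+1})=(\hat f_t,\mathcal X_t).\tag{1}$$

To see why martingales appear, suppose the instance were drawn from a known distribution. The conditional mean of the best decision would be a martingale lying in $K_t$, and by Jensen's inequality its expected regret would be non-positive. The following standard duality lets us dispense with the distribution.

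**Lemma 1 (Pathwise martingale inequality).** *Let $\Psi:\mathcal X^n\to\mathbb R$ be bounded and upper semicontinuous, and let $\beta>\mu(\Psi)$. There are continuous maps $b_t:\mathcal X^t\to\mathbb R^d$ such that*
$$\Psi(z_1^n)\le\beta+\sum_{t=1}^n\langle b_t(z_1^t),z_{t+1}-z_t\rangle\qquad\text{for all }z\in\mathcal X^{n+1}.$$

> **Algorithm 1: Learning with a trajectory cost**
>
> **Require:** maps $b_1,\dots,b_n$ from Lemma 1; $b_0=0$.
>
> For $t=1,\dots,n$:
> 1. Observe $h_t$ and $K_t$.
> 2. Select a fixed point $x_t\in\arg\min_{u\in K_t}\big\{h_t(u)-\langle b_t(x_1^{t-1},x_t)-b_{t-1}(x_1^{t-1}),u\rangle\big\}$.

**Theorem 1 (Martingale principle).**

*(i) For $\Psi$ and $\beta$ as in Lemma 1, Algorithm 1 is well defined and ensures*
$$\mathcal R_n^{\rm la}+\Psi(x_1^n)\le\beta .$$

*(ii) Let $\Psi$ be convex, and $G$-Lipschitz in each argument. For every learner, the supremum of $\mathbb E[\mathcal R_n^{\rm la}+\Psi(x_1^n)]$ over $G$-Lipschitz linear losses, with $K_t=\mathcal X$, is at least $\mu(\Psi)$.*

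### 4.1 Problem `COCO-K`: A Known Trajectory Constraint

In this subsection the losses are memory-less and $g_t\equiv0$. The only constraint is a known restriction on $x_1^T$.

**Corollary 1 (Zero violation).** *Let $\mathcal B\subset\mathcal X^T$ be closed, and suppose every $\mathcal X$-valued martingale lies in $\mathcal B$ with probability at most $p\le1/2$. Then a deterministic learner ensures*
$$x_1^T\notin\mathcal B,\qquad \mathcal R_T\le2GD\sqrt T+4pGDT .$$

**Corollary 2 (Learnability).** *For each $T$, let $\Psi_T:\mathcal X^T\to\mathbb R_+$ be convex, and $G$-Lipschitz in each argument. One can guarantee both $\mathcal R_T=o(T)$ and $\Psi_T(x_1^T)=o(T)$ if and only if $\mu(\Psi_T)=o(T)$.*

Now let $x_t$ be a state of charge, and let a swing of depth $\delta$ cause wear $\delta^2$ however long it lasts. The largest total wear over disjoint swings is $S(x_1^T)$. By Corollary 1, we only need to estimate it for martingales.

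**Lemma 2.** *For $k\ge16$, every $\mathcal X$-valued martingale of finite length satisfies $\Pr\big(S_k(M)\ge C_0D^2\varphi(k)\big)\le k^{-2}$.*

**Theorem 2 (Regret and square variation).** *There is an absolute $\varepsilon_0>0$ such that the following holds for every $\mathcal X$ and all $T^{-1/2}\le\varepsilon\le\varepsilon_0$.*

*(i) A deterministic learner ensures $\mathcal R_T\le4\varepsilon GDT$ and $S(x_1^T)\le CD^2\varphi(1/\varepsilon)$.*

*(ii) Every learner with $\mathbb E\mathcal R_T\le4\varepsilon GDT$ on all sequences of $G$-Lipschitz linear losses has $\mathbb ES(x_1^T)\ge cD^2\varphi(1/\varepsilon)$ on one of them.*

**Discussion.** Corollary 1 needs no convexity, Lipschitz continuity or bounded window in the constraint. Several constraints can be combined by adding their probabilities. For comparison with Theorem 2, gradient descent on an interval with step $D/(\varepsilon GT)$ can be driven across it order $1/\varepsilon$ times. At $O(\sqrt T)$ regret its square variation can therefore be of order $\sqrt T$, whereas the optimum is of order $\log T\log\log T$.

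### 4.2 Problem `COCO-H`: Hidden Memory

We return to the full model. The difficulty of a structure is measured by the concave program
$$\Gamma(N)=\max_{a\ge0,\ a_{1:T}=1}\ \sum_{t=1}^TN_t\big(\sqrt{a_{1:t}},\sqrt{a_{2:t}},\dots,\sqrt{a_{t:t}}\big).$$
Square variation controls the memory deviation of every structure through this quantity.

**Lemma 3 (Memory deviation).** *For every $N$, every $x\in\mathcal X^{T+1}$ and any choices $x_t'\in\{x_t,x_{t+1}\}$,*
$$\sum_{t=1}^TN_t\big(\|x_1-x_t'\|,\dots,\|x_t-x'_t\|\big)\le\Gamma(N)\sqrt{S(x)} .$$

The same quantity limits informed learners.

**Lemma 4 (Informed learners).** *Fix a structure $N$.*

*(i) Every informed learner has $\mathbb E\mathcal R_T\ge D\Gamma(N)/\pi$ on some instance obeying $N$, with linear losses and $g_t\equiv0$.*

*(ii) If $\mathcal X$ is a ball and $d\ge T$, it has $\mathbb E\mathcal V_T\ge D\Gamma(N)/2$ on some instance obeying $N$.*

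*(iii) If every $N_t$ is linear, some informed learner ensures $\mathcal R_T\le2D\Gamma(N)$.*

**Theorem 3 (Regret and CCV for `COCO-H`).** *One deterministic blind learner ensures, for every structure $N$ and every instance satisfying Assumptions 1–3,*
$$\mathcal R_T\le GD+CD\,\Gamma(N)\sqrt{\log T\log\log T},\qquad \mathcal V_T\le CD\,\Gamma(N)\sqrt{\log T\log\log T}.$$
*When $N_t(r)=L\|r_{t-m}^t\|$, the same learner has both $\mathcal R_T-GD$ and $\mathcal V_T$ at most $CLD(m+1)\sqrt{T\log T}$.*

**Theorem 4 (The factor is optimal).** *For every $\mathcal X$, all sufficiently large $T$ and every blind learner, there are a linear structure $N$ with $\Gamma(N)\ge G\sqrt T/3$ and linear functions obeying it such that*
$$\mathbb E\mathcal R_T\ge cD\,\Gamma(N)\sqrt{\log T\log\log T}.$$
*If the learner's expected regret on memory-less instances is at most $\frac12GDT^{2/3}$, the same lower bound holds for $\mathbb E\mathcal V_T$.*

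**Discussion.** By Lemma 4(i), *any* worst-case regret bound for a structure transfers to our learner, for regret and CCV, at the cost of a factor $O(\sqrt{\varphi(T)})$. For example, let $N_t(r)=L\max_{t-m_t\le s\le t}r_s$. Tuned gradient descent has regret at most $LD(T+2m_{1:T})^{1/2}$. So our learner has regret and CCV $\tilde O(\sqrt{T+m_{1:T}})$ without observing any window.

Theorem 4 and Lemma 4(iii) show that, for regret, the factor is exactly the cost of blindness. This lower bound relies on the learner not observing the realized values $f_t(x_1^t)$ and $g_t(x_1^t)$. For the CCV taken alone, we claim near-optimality for each structure only under the conditions of Lemma 4(ii).

For a fixed window, Theorem 3 improves the regret of Abdullah et al. (2026a) by a factor $\sqrt m$, and removes the $T^{3/4}$ term from their CCV.

## 5 Learning with Gradient Steps

Algorithm 1 obtains its maps from a minimax theorem and computes fixed points, so we do not claim that it is efficient. We now give an explicit blind learner with a slightly larger factor.

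It keeps $O(\log T)$ auxiliary points. Each one moves only as much as needed to stay within a given distance of $x_t$, like the play operator of hysteresis theory (Krasnosel'skii and Pokrovskii 1989). Their travel is penalized exponentially, as violations are in Sinha and Vaze (2024). Constraints are handled by Polyak steps (cf. Hutchinson and Alizadeh 2025).

> **Algorithm 2: Gradient learning for `COCO-H`**
>
> **Require:** $x_1\in\mathcal X$; $J=\lceil\log_2T\rceil$; $\alpha=\frac{G}{3D(J+1)}$; $\rho_j=2^{-j}D$; $y_0^j=x_1$; $Q_0^j=0$.
>
> For $t=1,\dots,T$:
> 1. Play $x_t$. Set $\ell_t=\nabla\hat f_t(x_t)$ and $E_t=\sum_{s\le t}\|\ell_s\|^2$.
> 2. Set $v_t=\hat g_t(x_t)\nabla\hat g_t(x_t)/\|\nabla\hat g_t(x_t)\|^2$ if $\hat g_t(x_t)>0$, and $v_t=0$ otherwise. Set $Q_t^0=Q_{t-1}^0+\|v_t\|^2/2$.
> 3. For $1\le j\le J$, let $y_t^j$ be the projection of $y_{t-1}^j$ on the ball with center $x_t$ and radius $\rho_j$. Set $\delta_t^j=y_t^j-y_{t-1}^j$ and $Q_t^j=Q_{t-1}^j+\rho_j\|\delta_t^j\|$.
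> 4. Set $\theta_t^j=\alpha\exp\big(Q_t^j/(3D^2)\big)$, $W_t=\sum_{j=0}^J\theta_t^j$, $F_t=\sum_{j=1}^J\theta_t^j\delta_t^j$ and $\lambda_t=3W_t+2\sqrt{E_t}/D$.
> 5. Let $x_{t+1}$ be the projection of $x_t-v_t/3-(\ell_t+F_t)/\lambda_t$ on $\mathcal X$.

**Theorem 5.** *Under Assumptions 1–3, for every structure $N$, Algorithm 2 ensures*
$$\mathcal R_T\le GD+CD\,\Gamma(N)\log T,\qquad\mathcal V_T\le CD\,\Gamma(N)\log T .$$

**Discussion.** A round uses two subgradients, one constraint value, one projection on $\mathcal X$ and $O(d\log T)$ further operations. This is the same feedback that the first algorithm of Abdullah et al. (2026a) uses in its update.

## 6 Conclusions

A restriction that martingales in the decision set satisfy with high probability can be enforced with certainty by a no-regret learner. Applied to square variation, this yields one learner that is near-optimal for every Lipschitz memory structure, with a tight factor. It remains open whether an efficient algorithm attains that factor, and how much it shrinks when the learner also observes its realized losses.

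## Appendix A: Proofs of Section 4

### A.1 Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* For a Borel probability measure $P$ on $\mathcal X^{n+1}$ and continuous maps $b=(b_1,\dots,b_n)$, let
$$\mathcal L(P,b)=\mathbb E_P\Big[\Psi(z_1^n)-\sum_{t=1}^n\langle b_t(z_1^t),z_{t+1}-z_t\rangle\Big].$$
The measures form a weakly compact convex set. The function $\mathcal L$ is affine and upper semicontinuous in $P$, and affine and continuous in $b$ for the supremum norm. Sion's minimax theorem gives $\inf_b\sup_P\mathcal L=\sup_P\inf_b\mathcal L$.

The inner infimum on the right is $-\infty$ unless the sum has mean zero for all $b$, that is, unless $P$ is a martingale law. Both sides are therefore at most $\mu(\Psi)$. Choose $b$ with $\sup_P\mathcal L(P,b)\le\beta$, and let $P$ be a point mass. ∎

*Proof of Theorem 1(i).* The arg-min in line 2, as a function of the candidate $x_t\in K_t$, has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point. Write $b_t=b_t(x_1^t)$, take $u\in K_n$, and set $x_{n+1}=u$. Then
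$$\sum_{t=1}^n\big(h_t(x_t)-h_t(u)\big)\le\sum_{t=1}^n\langle b_t-b_{t-1},x_t-u\rangle=-\sum_{t=1}^n\langle b_t,x_{t+1}-x_t\rangle\le\beta-\Psi(x_1^n).\qquad∎$$

The converse rests on the following observation.

**Lemma 5.** *Let $M$ be an $\mathcal X$-valued martingale for a filtration $(\mathcal F_t)$. Let $\gamma_1,\dots,\gamma_n$ be bounded random vectors, not necessarily adapted. Run any learner, with independent internal randomness, on the linear losses with gradients $\ell_t=-\mathbb E[\gamma_t\mid\mathcal F_t]$ and with $K_t=\mathcal X$. Then*
$$\mathbb E\mathcal R_n^{\rm la}\ge\mathbb E\sum_t\langle\gamma_t,M_t-x_t\rangle .$$

*Proof.* Condition on the internal randomness, so that $x_t$ is $\mathcal F_t$-measurable. Compare with $u=M_n$ and use
$$\mathbb E\langle\ell_t,x_t-M_n\rangle=\mathbb E\langle\ell_t,x_t-M_t\rangle=\mathbb E\langle\gamma_t,M_t-x_t\rangle .\qquad∎$$

*Proof of Theorem 1(ii).* Infimal convolution with $G\sum_t\|x_t\|$ extends $\Psi$ to a convex function on $\mathbb R^{dn}$ with the same Lipschitz property. Given $M$, let $(\gamma_t)$ be the least-norm subgradient of this extension at $M$. Then $\|\ell_t\|\le G$, and $\sum_t\langle\gamma_t,M_t-x_t\rangle\ge\Psi(M)-\Psi(x)$. Lemma 5 gives $\mathbb E[\mathcal R_n^{\rm la}+\Psi(x)]\ge\mathbb E\Psi(M)$. Some realization of the losses attains at least this average. Take the supremum over $M$. ∎

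### A.2 Proof of Corollaries 1 and 2

*Corollary 1.* Play the game (1) with
$$\Psi(x)=G\sum_{t=1}^T\|x_{t+1}-x_t\|+4GDT\cdot\mathbf 1\{x_1^T\in\mathcal B\}.$$
Martingale increments are orthogonal, so $\sum_t\mathbb E\|M_{t+1}-M_t\|^2\le D^2$. Hence $\mu(\Psi)\le GD\sqrt T+4pGDT$. Since $\hat f_t(x_t)\le\hat f_t(x_{t+1})+G\|x_{t+1}-x_t\|$, Theorem 1(i) gives
$$\mathcal R_T+4GDT\cdot\mathbf 1\{x_1^T\in\mathcal B\}\le2GD\sqrt T+4pGDT<3GDT .$$
As $\mathcal R_T\ge-GDT$, the indicator is zero. ∎

*Corollary 2.* An ordinary learner is also a look-ahead learner for $h_t=\hat f_t$, so necessity follows from Theorem 1(ii). For sufficiency, choose positive $p_T\to0$ with $\mu(\Psi_T)\le p_T^2T$. By Markov's inequality, Corollary 1 applies to $\mathcal B=\{\Psi_T\ge p_TT\}$ with $p=p_T$ for large $T$. ∎

### A.3 Proof of Lemma 2

Scale so that $D=1$.

**Passing to continuous time.** Using regular conditional laws, realize $M_t$ as a function of $M_1^{t-1}$ and the $t$-th unit increment of a Brownian motion. The conditional expectation of $M_n$ in the Brownian filtration is a continuous $\mathcal X$-valued martingale that equals $M_t$ at time $t$.

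Let $A_s$ be the sum of the quadratic variations of its coordinates, and let $A=A_\infty$. Change time by the inverse of $A_s$ (Revuz and Yor 1999, Chapter V). This gives a continuous $\mathcal X$-valued martingale $(Y_a,\mathcal H_a)$ with total quadratic variation $\min\{a,A\}$ and $M_t=Y_{A_t}$.

**Tail bounds.** We have $\mathbb E[(A-a)^+\mid\mathcal H_a]=\mathbb E[\|Y_\infty-Y_a\|^2\mid\mathcal H_a]\le1$. Markov's inequality at $a=0,2,4,\dots$ gives
$$\Pr(A>2i)\le2^{-i}.\tag{2}$$

Next we use the dimension-free exponential bound of Kallenberg and Sztencel (1991), whose proof is short. The Hessian of $y\mapsto\cosh(\lambda\|y\|)$ is at most $\lambda^2\cosh(\lambda\|y\|)$ times the identity. By Itô's formula, $e^{-\lambda^2s/2}\cosh(\lambda\|Y_{a+s}-Y_a\|)$ is a supermartingale in $s$. The maximal inequality with $\lambda=r/h$ gives
$$\Pr\Big(\sup_{s\le h}\|Y_{a+s}-Y_a\|\ge r\ \Big|\ \mathcal H_a\Big)\le2e^{-r^2/(2h)} .$$
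For $I=[a,a+h]$, let $\xi_I=\operatorname{diam}\{Y_s:s\in I\}^2/h$. Then, for $y,\kappa\ge0$,
$$\Pr(\xi_I>y\mid\mathcal H_a)\le2e^{-y/8},\qquad\mathbb E\big[e^{(\xi_I-\kappa)^+/16}\mid\mathcal H_a\big]\le1+2e^{-\kappa/8},\tag{3}$$
where the second bound follows by integrating the first.

**A good event.** Put $J=\lceil\log_2k\rceil$, $\Lambda=6J$ and $\kappa=8\log(J+1)$. For $0\le j\le J$, let $\mathcal D_j$ divide $[0,\Lambda]$ into closed intervals of length $2^{-j}$. Iterating (3) and applying Markov's inequality shows that
$$\sum_{I\in\mathcal D_j}(\xi_I-\kappa)^+\le16\Big(\frac{2^{j+1}\Lambda}{J+1}+\Lambda\Big)$$
except with probability $e^{-\Lambda}$. Together with (2) and (3), this shows that the three statements
$$A\le\Lambda,\qquad Z:=\sum_{j=0}^J2^{-j}\sum_{I\in\mathcal D_j}(\xi_I-\kappa)^+\le64\Lambda,\qquad\max_{I\in\mathcal D_J}\xi_I\le8\Lambda$$
fail with probabilities at most $2^{-3J}$, $(J+1)e^{-\Lambda}$ and $2^{J+1}\Lambda e^{-\Lambda}$. Each is at most $k^{-3}$. So all three hold with probability at least $1-k^{-2}$.

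**Bounding the variation.** On this event, the increments in $S_k(M)$ are increments of $Y$ over at most $k$ intervals $U\subset[0,\Lambda]$ with disjoint interiors. We split them by length.

- At most $\Lambda$ intervals have $|U|>1$. They contribute at most $\Lambda$.
- An interval with $|U|\le2^{-J}$ is covered by two adjacent members of $\mathcal D_J$, so it contributes at most $32\Lambda2^{-J}$. These intervals contribute at most $32\Lambda$ in total.
- Suppose $2^{-j-1}<|U|\le2^{-j}$ with $0\le j<J$. Then $U$ overlaps at most two members $I$ of $\mathcal D_j$ in positive length, and contributes at most
$$2\cdot2^{-j}\sum_I\xi_I\le8\kappa|U|+2\cdot2^{-j}\sum_I(\xi_I-\kappa)^+ .$$
Each $I\in\mathcal D_j$ overlaps at most three intervals $U$ of this length class. The total over all $j$ is at most $8\kappa\Lambda+6Z$.

Hence $S_k(M)\le(8\kappa+417)\Lambda<C_0\varphi(k)$ for a suitable $C_0$. ∎

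### A.4 Proof of Theorem 2

*Part (i).* Let $k=\lceil\varepsilon^{-3}\rceil$. Apply Corollary 1 to $\mathcal B=\{S_k\ge C_0D^2\varphi(k)\}$, with $p=k^{-2}\le\varepsilon/4$. It produces decisions $z_t$ with regret at most $3\varepsilon GDT$ and $S_k(z)<C_0D^2\varphi(k)$.

Play $x_1=z_1$. Afterwards set $x_t=z_t$ if $\|z_t-x_{t-1}\|>\varepsilon D$, and $x_t=x_{t-1}$ otherwise. This adds at most $\varepsilon GDT$ to the regret. If $x$ moved $k$ times, we would have $S_k(z)>k\varepsilon^2D^2\ge D^2/\varepsilon$, which is impossible for small $\varepsilon_0$. So $x$ visits a subsequence of $z$ with fewer than $k$ moves, and $S(x)\le S_k(z)\le CD^2\varphi(1/\varepsilon)$. ∎

**Normalization for the lower bounds.** Translate and scale so that $G=1$, $D=2$ and $\pm e\in\mathcal X$ for a unit vector $e$. Then $|\langle e,x\rangle|\le1$ on $\mathcal X$. We write $\bar x=\langle e,x\rangle$.

**Lemma 6.** *Let $n\le T$ exceed a large absolute constant. Divide the first rounds into $n$ blocks of length $H=\lfloor T/n\rfloor$, and let $X_i$ be the average of $\bar x_t$ over block $i$. Suppose a learner has expected regret at most $T/n^3$ on all losses $\ell_t\bar x$ with $|\ell_t|\le1$. Then there are slopes $|\ell_t|\le1/n$, blocks $\tau_0<\dots<\tau_q$ and a unit vector $w\in\mathbb R^q$ such that, on these losses,*
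$$\Theta(x):=\sum_{i=1}^qw_i(X_{\tau_i}-X_{\tau_{i-1}})\quad\text{satisfies}\quad\mathbb E\Theta(x)\ge c\sqrt{\varphi(n)} .$$

*Proof.* We use the following case of the theorem of Lewko and Lewko (2015). The square variation of the first $k$ steps of a simple symmetric random walk, divided by $2k\log\log k$, tends to $1$ almost surely.

Let $\nu=\lfloor n^{1/4}\rfloor$. Take a symmetric walk from $0$ with $n-1$ steps of size $1/(10\nu)$, and consider its first $\lfloor\log_4n\rfloor$ segments of $\nu^2$ steps. Call a segment *good* if:

1. it stays at distance less than $1/2$ from its starting position;
2. its square variation is at least $\frac1{100}\log\log\nu^2$;
3. the product of its starting position and its total displacement is non-positive.

By Kolmogorov's inequality, condition 1 fails with probability at most $1/25$. Condition 2 has probability tending to one. Both are invariant under flipping all signs in the segment. So each segment is good with conditional probability at least $1/4$, and the event $\mathcal G$ that all are good has probability at least $1/n$.

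Let $Y_1,\dots,Y_n$ be this walk absorbed at $\pm1$, which is a martingale. On $\mathcal G$, every segment starts in $(-\frac12,\frac12)$, so no absorption occurs during the segments. Hence $S(Y)\ge c'\varphi(n)$ on $\mathcal G$, for an absolute $c'>0$.

On $\mathcal G$, define $\Theta$ using indices $\tau_i$ that attain $S(Y)$ and weights $w_i=(Y_{\tau_i}-Y_{\tau_{i-1}})/\sqrt{S(Y)}$. Off $\mathcal G$, set $\Theta=0$. Let $M_t=Y_ie$ in block $i$, and $M_t=Y_ne$ in leftover rounds. Then $\Theta(M)=\sqrt{S(Y)}$ on $\mathcal G$.

Let $\gamma_t$ be the gradient of $\frac H{2n}\Theta$ with respect to $x_t$. It is a multiple of $e$ with norm at most $1/n$. Lemma 5, applied over $T$ rounds, gives
$$\frac H{2n}\,\mathbb E[\Theta(M)-\Theta(x)]\le\frac T{n^3}.$$
Since $H\ge T/(2n)$ and $\Pr(\mathcal G)\ge1/n$, we obtain $\mathbb E[\Theta(x)\mid\mathcal G]\ge\sqrt{c'\varphi(n)}-4$. Fix an outcome of the walk in $\mathcal G$ that attains at least this average. ∎

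*Part (ii).* Apply Lemma 6 with $n=\lfloor(8\varepsilon)^{-1/3}\rfloor$. The form $\Theta(x)$ is an average of $H$ sums, one for each position within the blocks. By Cauchy–Schwarz, each sum is at most $\sqrt{S(x)}$. Thus $\mathbb ES(x)\ge(\mathbb E\Theta(x))^2\ge c^2\varphi(n)$, and $\varphi(n)$ is of order $\varphi(1/\varepsilon)$. ∎

### A.5 Proof of Lemmas 3 and 4

*Lemma 3.* Assume $S(x)>0$, as otherwise both sides vanish. Let $\sigma_t=S(x_1^t)$ and $a_t=(\sigma_{t+1}-\sigma_t)/S(x)$, so that $a\ge0$ and $a_{1:T}=1$. Extending a maximizing chain of indices gives $\sigma_s+\|x_{s'}-x_s\|^2\le\sigma_{s'}$ for $s\le s'$. Hence $\|x_s-x_t'\|^2\le S(x)\,a_{s:t}$ for $s\le t$. The claim follows because each $N_t$ is monotone and homogeneous. ∎

*Lemma 4.* Let $a$ attain $\Gamma(N)$, and let $w_t\in\mathcal W_t$ attain the maximum in its $t$-th term. Thus $\Gamma(N)=\sum_t\sum_{s\le t}w_{t,s}\sqrt{a_{s:t}}$. In (i) and (ii) we use the normalization of A.4.

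(i) Draw independent centered Gaussians $\zeta_i$ with variances $a_i$. Set
$$f_t(x_1^t)=-\sum_{s\le t}w_{t,s}\operatorname{sign}(\zeta_{s:t})\,\bar x_s,\qquad u=\operatorname{sign}(\zeta_{1:T})\,e,$$
with $\operatorname{sign}0=0$. The decision $x_s$ is independent of $\zeta_s,\dots,\zeta_T$, so the learner's expected loss is zero. For the comparator, the Gaussian sign formula gives
$$\mathbb E[\operatorname{sign}(\zeta_{s:t})\,\bar u]=\tfrac2\pi\arcsin\sqrt{a_{s:t}}\ge\tfrac2\pi\sqrt{a_{s:t}} .$$
The expected regret is at least $2\Gamma(N)/\pi$, and some realization attains this.

(ii) Let $u$ have coordinates $\pm\sqrt{a_i}$ with independent fair signs for $i\le T$, and zeros elsewhere. Let $u^{s,t}$ keep only coordinates $s,\dots,t$. Omitting terms with $a_{s:t}=0$, set $f_t=0$ and
$$g_t(x_1^t)=\sum_{s\le t}w_{t,s}\Big(\sqrt{a_{s:t}}-\frac{\langle u^{s,t},x_s\rangle}{\sqrt{a_{s:t}}}\Big).$$
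Then $\hat g_t(u)=0$, and $x_s$ is independent of $u^{s,t}$. So $\mathbb E\mathcal V_T\ge\mathbb E\sum_tg_t(x_1^t)=\Gamma(N)$.

(iii) Play the game (1) with $\Psi(x)=\sum_t\sum_{s\le t}w_{t,s}\|x_s-x_{t+1}\|$. By Assumption 3, $\mathcal R_T\le\mathcal R_{T+1}^{\rm la}+\Psi(x)$. For a martingale $M$, put $a_i'=\mathbb E\|M_{i+1}-M_i\|^2/D^2$. Then $a'_{1:T}\le1$ and $\mathbb E\|M_s-M_{t+1}\|\le D\sqrt{a'_{s:t}}$. Hence $\mu(\Psi)\le D\Gamma(N)$, and Theorem 1(i) applies. The case $\Gamma(N)=0$ is trivial. ∎

### A.6 Proof of Theorem 3

Let $\mathcal B\subset\mathcal X^{T+1}$ be the closed set of sequences with at least one of these properties:

- $S(x)\ge C_0D^2\varphi(T)$;
- along some maximal arithmetic progression of indices, the squared increments sum to at least $CD^2\log T$.

By Lemma 2, a martingale has the first property with probability at most $T^{-2}$.

For the second, a martingale sampled along a progression is again a martingale. Its squared increments are at most $D^2$. Those after any stopping time have conditional expected sum at most $D^2$, so they exceed $2D^2$ in total with conditional probability at most $1/2$. Therefore the whole sum exceeds $3iD^2$ with probability at most $2^{-i}$. There are at most $T^2$ progressions, so for large $C$ the second property also has probability at most $T^{-2}$.

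Play the game (1) with $\Psi=4GDT\cdot\mathbf 1_{\mathcal B}$ and $\beta=GD$. This is allowed because $\mu(\Psi)\le8GD/T<\beta$, and nothing in it depends on $N$. Since $\mathcal R_{T+1}^{\rm la}\ge-GDT$, Theorem 1(i) gives $x\notin\mathcal B$ and $\mathcal R_{T+1}^{\rm la}\le GD$.

Let $\Delta_t=N_t(\|x_1-x_{t+1}\|,\dots,\|x_t-x_{t+1}\|)$. By Assumption 3 and $x_{t+1}\in\mathcal X_t$,
$$f_t(x_1^t)\le\hat f_t(x_{t+1})+\Delta_t,\qquad g_t^+(x_1^t)\le\Delta_t .$$
Thus $\mathcal R_T\le GD+\Delta_{1:T}$ and $\mathcal V_T\le\Delta_{1:T}$. Lemma 3 gives the general bounds.

For a fixed window, summing over the $i$ progressions with step $i$ gives $\sum_t\|x_{t+i}-x_t\|^2\le CiD^2\log T$. By Cauchy–Schwarz,
$$\Delta_{1:T}\le L\Big(T\sum_{i=1}^{m+1}CiD^2\log T\Big)^{1/2}=O\big(LD(m+1)\sqrt{T\log T}\big).\qquad∎$$

### A.7 Proof of Theorem 4

Use the normalization of A.4, and let $n=\lfloor T^{1/9}\rfloor$, so that $T/n^3\ge T^{2/3}$.

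Suppose first that the expected regret exceeds $T/n^3$ on some memory-less losses $\ell_t\bar x$ with $|\ell_t|\le1$ and $g_t\equiv0$. These obey $N_t(r)=r_t$, for which $\Gamma(N)=\sqrt T$, and the regret claim follows. The hypothesis of the CCV claim excludes this case.

Otherwise take the slopes, blocks and weights of Lemma 6. For $t$ in block $\tau_i$ with $i\ge1$, let $m_t=(\tau_i-\tau_{i-1})H$ and set
$$g_t(x_1^t)=\tfrac13w_i(\bar x_t-\bar x_{t-m_t}),\qquad N_t(r)=\tfrac13\big(r_t+|w_i|(r_t+r_{t-m_t})\big).$$
In all other rounds set $g_t=0$ and $N_t(r)=r_t/3$. In every round let $f_t(x_1^t)=\ell_t\bar x_t+g_t(x_1^t)$.

These functions obey $N$, and $G_t\le1$. Their memory-less versions are $\ell_t\bar x$ and $0$, so a blind learner acts exactly as in Lemma 6. Also $\sum_tg_t(x_1^t)=H\Theta(x)/3$, and the memory-less regret is at least $-2T/n\ge-4H$. Therefore
$$\mathbb E\mathcal R_T,\ \mathbb E\mathcal V_T\ \ge\ H\Big(\tfrac c3\sqrt{\varphi(n)}-4\Big).\tag{4}$$

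It remains to bound $\Gamma(N)$. Given $a$, let $A_i$ be its total mass on blocks $\tau_{i-1},\dots,\tau_i$. Each round is counted at most twice, so $\sum_iA_i\le2$. The objective defining $\Gamma(N)$ is at most
$$\tfrac13\Big(\sqrt T+2H\sum_i|w_i|\sqrt{A_i}\Big)\le\tfrac13\big(\sqrt T+2\sqrt2H\big)\le2H .$$
Uniform $a$ gives $\Gamma(N)\ge\sqrt T/3$. Since $\varphi(n)$ is of order $\varphi(T)$, (4) proves both claims for large $T$. ∎

## Appendix B: Proof of Theorem 5

Fix $u\in\mathcal X_T$. If $\hat g_t(x_t)>0$, then $\langle\nabla\hat g_t(x_t),x_t-u\rangle\ge\hat g_t(x_t)>0$. So $v_t$ is well defined, and $\langle v_t,x_t-u\rangle\ge\|v_t\|^2$ in every round.

**Regret decomposition.** Line 5 is a projected gradient step with non-increasing step size $1/\lambda_t$. The usual analysis, with $\|p+q+r\|^2\le3(\|p\|^2+\|q\|^2+\|r\|^2)$, gives
$$\sum_t\Big\langle\ell_t+\frac{\lambda_t}3v_t+F_t,\,x_t-u\Big\rangle\le\frac{\lambda_TD^2}2+\sum_t\Big(\frac{3\|\ell_t\|^2}{2\lambda_t}+\frac{\lambda_t\|v_t\|^2}6+\frac{3\|F_t\|^2}{2\lambda_t}\Big).\tag{5}$$
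We treat the three kinds of terms separately.

- Since $\sum_t\|\ell_t\|^2/\sqrt{E_t}\le2\sqrt{E_T}$, the $\ell_t$ terms on the right total at most $\frac32D\sqrt{E_T}$.
- The $v_t$ term on the left exceeds the one on the right by at least $\lambda_t\|v_t\|^2/6\ge\theta_t^0(Q_t^0-Q_{t-1}^0)$.
- By Cauchy–Schwarz and $\lambda_t\ge3W_t$, we have $\frac{3\|F_t\|^2}{2\lambda_t}\le\frac12\sum_{j\ge1}\theta_t^j\|\delta_t^j\|^2$.

For the $F_t$ term on the left, note that $y_t^j$ lies on the segment from $y_{t-1}^j$ to $x_t$, so it belongs to $\mathcal X$. If it has moved, its distance from $x_t$ is $\rho_j$. Hence
$$\langle\delta_t^j,x_t-u\rangle=\rho_j\|\delta_t^j\|+\tfrac12\|\delta_t^j\|^2+\tfrac12\big(\|y_t^j-u\|^2-\|y_{t-1}^j-u\|^2\big).$$
Because $\theta_t^j$ is non-decreasing, the last term, weighted by $\theta_t^j$ and summed over $t$, is at least $-\theta_T^jD^2/2$. Substituting these bounds in (5),
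$$\sum_t\langle\ell_t,x_t-u\rangle+\sum_t\sum_{j=0}^J\theta_t^j(Q_t^j-Q_{t-1}^j)\le2D^2W_T+\tfrac52D\sqrt{E_T}.$$
By convexity of the exponential, the double sum is at least $3D^2(W_T-W_0)$, where $W_0=G/(3D)$. Therefore
$$\sum_t\langle\ell_t,x_t-u\rangle+D^2W_T\le GD+\tfrac52D\sqrt{E_T}.\tag{6}$$
The first sum is at least $-GDT$, and $E_T\le G^2T$. So $W_T\le2GT/D$, which gives
$$Q_T^j\le3D^2\log\big(6(J+1)T\big)\qquad\text{for all }j.\tag{7}$$

**Square variation.** Suppose $s<t$ and $4\rho_j<\|x_t-x_s\|\le8\rho_j$. Then $\|y_t^j-y_s^j\|>2\rho_j$, so $Q_t^j-Q_s^j\ge2\rho_j^2\ge\|x_t-x_s\|^2/32$. Every increment larger than $4\rho_J$ is of this form for some $j$. By (7),
$$S(x_1^T)\le32\sum_{j=1}^JQ_T^j+16T\rho_J^2=O(D^2\log^2T).$$

**Restoring the memory.** Since $a_{s:t}\ge a_t$, we have $\Gamma(N)\ge\max_a\sum_tG_t\sqrt{a_t}=(\sum_tG_t^2)^{1/2}$. Hence $\sqrt{E_T}\le\Gamma(N)$, and
$$\sum_t\hat g_t^+(x_t)\le\sum_tG_t\|v_t\|\le\Gamma(N)\sqrt{2Q_T^0}.$$
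Apply Lemma 3 to $(x_1,\dots,x_T,x_T)$ with $x_t'=x_t$. Together with (6), it gives
$$\mathcal R_T\le GD+\Gamma(N)\Big(\tfrac52D+\sqrt{S(x_1^T)}\Big),\qquad\mathcal V_T\le\Gamma(N)\Big(\sqrt{2Q_T^0}+\sqrt{S(x_1^T)}\Big).$$
The bounds on $Q_T^0$ and $S(x_1^T)$ complete the proof. ∎
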